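\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\gap}{gap}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\title{Escaping the Largest Local Smoothness Constant on Unknown Networks:
A Lower Bound for Affine Methods and Adaptive Stepsizes That Beat It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Per-agent stepsizes are meant to stop a few agents with large smoothness constants from slowing down a whole network. We study when this is possible without knowing the network. Let the local objectives be $\mu$-strongly convex and $M$-smooth, let their average be $L$-smooth with $2\mu\le L\le M/3$, and let the network be fixed and undirected. We consider all methods that, on quadratic problems, combine received messages affinely, with coefficients that depend arbitrarily on the objectives and topology within a fixed number of hops. This class includes gradient tracking, NIDS, ADMM, their accelerated versions, and the main update of AdGT. We prove that such a method, if its error grows at most polynomially on all networks, needs $\Omega(\sqrt{M/(\mu\sigma)}\log(1/\varepsilon))$ rounds as $\varepsilon\to0$, in the worst case over networks with spectral gap at least $\sigma$, for every $\sigma$ below a constant depending on the number of hops. The smoothness of the average therefore gives no gain. A finite-time version of the bound is tight up to logarithms at high accuracy. In contrast, plain gradient tracking converges linearly with a time constant polylogarithmic in $M$ when each agent sets its stepsize from the iteration counter and the norm of its own tracker, by a rule containing no problem or network constant. Given $\mu,L,M$ and an initial error bound, an accelerated variant needs only $\widetilde O(\sqrt{L/(\mu\sigma)}\log(1/\varepsilon))$ rounds, for all $\sigma$ simultaneously.
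\end{abstract}

\noindent\textbf{Keywords:} adaptive stepsize, decentralized optimization, gradient tracking, heterogeneous smoothness, lower bound.

\section{Introduction}
In decentralized learning and control, $n$ agents with private objectives $f_i:\mathbb R^p\to\mathbb R$ exchange messages with their neighbors in order to find
\begin{equation}\label{eq:problem}
x^*=\argmin_{x\in\mathbb R^p}\ \bar f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Two smoothness constants are attached to this problem: the largest local constant $M$ and the constant $L$ of $\bar f$. If only a few agents are \emph{stiff}, meaning that their curvature is large, then $M/L$ can be of order $n$.

Gradient tracking (GT)~\cite{xu,next,diging,quli}, EXTRA~\cite{extra} and decentralized ADMM~\cite{admm} converge linearly for $\mu$-strongly convex objectives. NIDS~\cite{nids} does so with a stepsize that each agent computes from its own smoothness constant, without reference to the network. Accelerated methods~\cite{scaman,kovalev} need $O(\sqrt{M/(\mu\sigma)}\log(1/\varepsilon))$ rounds, where $\sigma$ is the spectral gap. These guarantees are polynomial in the local constants.

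Mudag~\cite{mudag} replaces $M$ by $L$ at the cost of a factor $\log(M/\mu)$, and recent lower bounds~\cite{kkry,yk} show that a factor $\log(M/L)$ must remain. However, Mudag uses $\sigma$ to decide how long to average between gradient steps. Methods that avoid such tuning use backtracking~\cite{kuruzov} or secant estimates of curvature~\cite{adolf}, and their rates are again expressed through the smoothness of the $f_i$.

Ghaderyan and Werner~\cite{adgt} proposed AdGT, in which every agent of GT runs a version of the secant rule of~\cite{mm}. In their experiments, one setting works on all tested graphs, and the advantage over tuned GT grows as stiff agents become rare. The corresponding centralized advantage changes much less. Their convergence theorem, however, requires a safety factor depending on both $M$ and $\sigma$. This suggests a first question.
\begin{center}\itshape
Can parameters chosen from local curvature give a rate that is not governed by the stiffest agent, in a method that works on every network?
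\end{center}
We show that they cannot, even with arbitrary momentum, memory and local computation, as long as received messages are processed affinely. This raises a second question.
\begin{center}\itshape
Is there another kind of local stepsize adaptation that achieves both goals?
\end{center}
There is: it suffices to react to the size of the gradient tracker.

Known lower bounds~\cite{scaman,kkry,yk} also apply to methods tuned to the network, so they cannot exceed the complexity of Mudag. The impossibility theorem in~\cite{quli} concerns a class that excludes GT itself. In centralized optimization, adaptive stepsizes were recently separated from predetermined ones~\cite{silver}, but only within gradient descent without momentum. To our knowledge, no separation from methods with arbitrary momentum and per-agent preconditioning was known in the present setting.

\textit{Contributions:} Our results are the following.
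\begin{itemize}
\item We prove a trade-off for affine methods with locally determined coefficients (Theorem~\ref{thm:lower}). Let $2\mu\le L\le M/3$ and let $\sigma$ be small enough. A method whose error stays bounded down to gap $\sigma'\le\sigma/6$ needs
\[
\Omega\Big(\min\Big\{\sqrt{\tfrac{M}{\mu\sigma}},\sqrt{\tfrac{L}{\mu\sigma'}}\Big\}\log\tfrac1\varepsilon\Big)
\]
rounds to guarantee a small error $\varepsilon$ at gap $\sigma$. It pays either for the worst agent or for the worst network. The bound is tight up to logarithms.
\item We give local stepsize rules for the unmodified GT recursion whose time constants are only polylogarithmic in $M$ (Theorem~\ref{thm:gt}). They need no extra communication, and one of them has no input parameters.
\item Given $\mu,L,M$ and an initial error bound, we match the communication complexity of Mudag up to logarithms without any knowledge of the network (Theorem~\ref{thm:acc}).
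\end{itemize}

The lower bound combines symmetrization~\cite{mp,ns} with covering graphs~\cite{angluin}. Polynomial arguments against centralized methods with predetermined coefficients appear in~\cite{as}. Clipping has been used in GT before; see~\cite{mei} and the rule called Method-DM in~\cite{adgt}. Our addition is a nested family of clipping thresholds, in the spirit of switching adaptive control~\cite{fb} and Lepski's method~\cite{lepski}.

Section~2 defines the class of methods and the new algorithms. Section~3 states the results, and Section~4 concludes. Proofs are in the appendices. We report no experiments.

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $J=\one\one^\top/n$. For $\bx\in\mathbb R^{n\times p}$ with rows $x_i$, let $\|\bx\|^2=\frac1n\sum_i|x_i|^2$, let $\bar x$ be the mean row, and let $\bx_\perp=\bx-\one\bar x$. The matrix $\nabla f(\bx)$ has rows $\nabla f_i(x_i)$. For a binary vector $b$, $\#b$ is its number of ones.

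\section{Design of EnGT}
\begin{assumption}\label{as:net}
The graph is fixed, undirected and connected. The matrix $W$ is symmetric and doubly stochastic, and $w_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are linked. We set $\gap(W)=1-\|W-J\|_2>0$.
\end{assumption}
\begin{assumption}\label{as:f}
Each $f_i$ is $\mu$-strongly convex and $M$-smooth, and $\bar f$ is $L$-smooth, where $0<\mu\le L\le M$.
\end{assumption}
\begin{assumption}\label{as:R}
For some $R>0$, $|x^*|\le R$ and $\|\nabla f(0)\|\le MR$.
\end{assumption}
The last assumption only names the scale of the problem. For fixed $\mu,L,M,R$, let $\cP(\sigma)$ be the set of instances, with any $n$ and $p$, that satisfy Assumptions~\ref{as:net}--\ref{as:R} and $\gap(W)\ge\sigma$. If $\bx^T$ collects the estimates after $T$ communication rounds, we write
\[
\kappa=L/\mu,\qquad K=M/\mu,\qquad e_T=\|\bx^T-\one x^*\|/R .
\]

\subsection{Affine Methods}
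The lower bound uses only the scalar \emph{test problems}
\begin{equation}\label{eq:test}
f_i(x)=\tfrac12h_ix^2-\mu Rx,\qquad h_i\in\{\mu,M\}.
\end{equation}
If $\bar h$ is the mean of the $h_i$, then $x^*=\mu R/\bar h$, and Assumptions~\ref{as:f}--\ref{as:R} hold exactly when $\bar h\le L$.

Agents have identifiers $1,\dots,n$ and number their links. For an integer $\rho\ge1$, the \emph{$\rho$-view} of an agent consists of the identifiers, objectives and numbered weighted links of all agents within $\rho$ hops of it.

\begin{defn}\label{def:affine}
A method is \emph{$\rho$-affine} if it has the following form on the test problems. In each round, every agent sends on each link a vector that is an affine function of all the messages it received in earlier rounds. Its estimate $x_i^T$ is an affine function of all the messages it received. These affine maps are arbitrary functions of the agent's $\rho$-view, the round, the horizon $T$, and constants fixed in advance, such as $\mu,L,M,R$ and guesses of the gap. The message length is any function of the round and the horizon.
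\end{defn}

\begin{remark}\label{rem:class}
Gradients, proximal maps and conjugate gradients of quadratics are affine. Hence the methods of~\cite{xu,diging,quli,extra,admm,nids,scaman,kovalev,mudag} are $\rho$-affine whenever their parameters are computed from the view and from fixed constants. This allows arbitrary per-agent stepsize schedules, momentum and local Newton steps.

The main AdGT update is
$\alpha_i^{k+1}=\min\{1/(2\gamma L_i^k),\sqrt{1+\theta_i^k}\,\alpha_i^k\}$,
where $L_i^k$ is a secant estimate for $\nabla f_i$ and $\theta_i^k\ge0$. On~\eqref{eq:test} we have $L_i^k=h_i$. With the initialization $\alpha_i^0\ge1/(2\gamma h_i)$ analyzed in~\cite{adgt}, it follows that $\alpha_i^k=1/(2\gamma h_i)$ for all $k\ge1$. So this method is $1$-affine for every $\gamma$ fixed in advance.

The definition does not cover stepsizes that depend on the tracker, such as the two other updates of~\cite{adgt}. Nor does it cover methods that estimate the gap, the size or the curvature of the whole network and then tune themselves.
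\end{remark}

\subsection{Adaptive Stepsize Design}
For $k\ge1$, let $m(k)$ be the largest power of two dividing $k$. Algorithm~\ref{alg:engt}, which we call envelope gradient tracking (EnGT), uses the same recursion as AdGT with a different stepsize. It involves positive sequences $a_m,\eta_m,A_m$ indexed by powers of two.

\begin{algorithm}[ht]
\caption{EnGT}\label{alg:engt}
\begin{algorithmic}[1]
\STATE $x_i^0=0$, $y_i^0=\nabla f_i(0)$, $\alpha_i^0=0$
\FOR{$k=0,1,\dots$, at every agent $i$}
\STATE if $k\ge1$, set $m=m(k)$ and $\alpha_i^k=\min\{a_m,\ A_me^{-\eta_mk}/|y_i^k|\}$
\STATE $x_i^{k+1}=\sum_jw_{ij}(x_j^k-\alpha_j^ky_j^k)$
\STATE $y_i^{k+1}=\sum_jw_{ij}y_j^k+\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Division by zero is read as $+\infty$. We analyze two choices:
\begin{align}
a_m&=1/L,&\eta_m&=1/(4\kappa m),&A_m&=2R\,(500Km^2)^{\log_2m};\label{eq:rule1}\\
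a_m&=1/m,&\eta_m&=1/m^3,&A_m&=e^m.\label{eq:rule2}
\end{align}
Each $m$ represents the guess that $m$ rounds suffice for averaging. Steps taken under this guess are confined to the envelope $A_me^{-\eta_mk}$. A guess that is too optimistic has a much smaller envelope than a correct one, so its steps are only a perturbation. No agent has to find out which guess is correct.

\subsection{An Accelerated Variant}
Let $C_m$ be the Chebyshev polynomial of degree $m\ge1$. For $0<\sigma<1$, multiplication by
\[
P(\sigma,m)=C_m\big(W/(1-\sigma)\big)\big/C_m\big(1/(1-\sigma)\big)
\]
takes $m$ rounds~\cite{scaman}. On every network this matrix is symmetric, fixes $\one$, and has its other eigenvalues in $(-1,1)$. Since $\cosh\sqrt\sigma\le1/(1-\sigma)$,
\begin{equation}\label{eq:cheb}
\|P(\sigma,m)-J\|_2\le2e^{-m\sqrt\sigma}\qquad\text{if }\gap(W)\ge\sigma .
\end{equation}
Given such a matrix $P$, consider the following variant of the multi-consensus methods of~\cite{mudag}. It starts from $\bx^0=\bz^0=0$ and $\by^0=P\nabla f(0)$, and uses $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$:
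\begin{equation}\label{eq:mc}
\begin{aligned}
\bx^{s+1}&=P(\bz^s-\by^s/L),\qquad \bz^{s+1}=\bx^{s+1}+\beta(\bx^{s+1}-\bx^s),\\
\by^{s+1}&=P\big(\by^s+\nabla f(\bz^{s+1})-\nabla f(\bz^s)\big).
\end{aligned}
\end{equation}
Put $\zeta=1-1/(4\sqrt\kappa)$. For a budget of $T$ rounds and $j\ge1$, let
\[
m_j=2^j\lceil\log(96K)\rceil,\quad P_j=P(4^{-j},m_j),\quad
S_j=\Big\lfloor\frac{T}{4j(j+1)m_j}\Big\rfloor,\quad R_j=5\sqrt\kappa R\,\zeta^{S_j}.
\]

\begin{algorithm}[ht]
\caption{Acc-EnGT}\label{alg:acc}
\begin{algorithmic}[1]
\STATE let $j_{\max}$ be the largest $j$ with $S_j\ge1$ (zero if there is none); set $\bw^{j_{\max}+1}=0$
\FOR{$j=j_{\max},\dots,1$}
\STATE run \eqref{eq:mc} with $P=P_j$ and set $\bz=\bz^{S_j}$; compute $\tilde\bw=P_j^{S_j}\bw^{j+1}$
\STATE $w_i^j=\tilde w_i+\alpha_i(z_i-\tilde w_i)$, where $\alpha_i=\min\{1,\ R_{j+1}/|z_i-\tilde w_i|\}$
\ENDFOR
\STATE output $\bw^1$
\end{algorithmic}
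\end{algorithm}

The per-agent stepsize in line~4 is the only part of Algorithm~\ref{alg:acc} that violates Definition~\ref{def:affine}.

\section{Main Results}
\subsection{The Lower Bound}
The argument has three steps. On a suitable base network, the mean output of an affine method is a low-degree polynomial in the number of stiff agents. A base network with too many stiff agents violates Assumption~\ref{as:f}, but it can be hidden inside a larger admissible network by rewiring a small fraction of its links. This forces the polynomial to stay moderate on a long interval, which limits how well it can approximate $x^*$ on the short admissible one.

Fix integers $\ell\ge2\rho$, $N\ge2$ and $q\ge1$, and put $r=qN$. The \emph{base network} has $r$ paths, called \emph{petals}, indexed by $\pi=(l,c)\in\{1,\dots,q\}\times\mathbb Z_N$. Each petal has vertices in positions $1,\dots,3\ell$ and links of weight $1/4$. The $2r$ end vertices form the \emph{hub}, in which every pair is linked with weight $1/(8r)$. The remaining weight is put on the diagonal. Positions $\ell+1,\dots,2\ell$ form the \emph{core} of a petal.

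For $\xi\in\{0,1\}^q$, the network $W_\xi$ is obtained from $N$ copies of the base network, called \emph{sheets} and indexed by $g\in\mathbb Z_N$. In petal $(l,c)$, position $\ell+1$ of sheet $g$ is linked to position $\ell+2$ of sheet $g+\xi_lc$, in place of sheet $g$. Link numbers are inherited from the base network. Identifiers do not depend on $\xi$, and sheet $0$ keeps those of the base network.

\begin{lemma}\label{lem:gap}
The base network has gap at least $1/(48\ell^2)$. If $t=\#\xi/q>0$, then $\gap(W_\xi)\ge t/(144\ell^2)$.
\end{lemma}

For $b\in\{0,1\}^r$, set $h_i=M$ on the cores of those petals $\pi$ of sheet $0$ with $b_\pi=1$, and $h_i=\mu$ elsewhere. Let $\Phi(b,\xi)$ be the mean of $x_i^T/R$ over sheet $0$. The affine maps of a method can be applied even if the network is disconnected or $\bar h>L$; maps for views on which the method is undefined are fixed arbitrarily. Thus $\Phi$ is always defined, and $\Phi(b,0)$ is the normalized mean output on the base network.

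\begin{lemma}\label{lem:degree}
For a $\rho$-affine method, $\Phi$ is a sum of functions, each of which depends only on the bits $b_{(l,c)}$ and $\xi_l$ of at most $d=\lfloor T/\ell\rfloor+1$ petals $(l,c)$.
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $2\le\kappa\le K_1$, $\varepsilon_1>0$ and $A\ge1$. Suppose a polynomial $H$ of degree at most $D$ satisfies $H(0)=1$, $|H|\le\varepsilon_1$ on $[1,\kappa]$, and $|H|\le A$ on $[1,K_1]$. Then
\[
\log\frac1{\varepsilon_1}\le\frac{6D}{\sqrt{K_1}}+\frac{2\log A}{\sqrt\kappa}.
\]
\end{lemma}

These lemmas are proved in Appendix~\ref{app:lemmas}. They yield our main result.

\begin{theorem}\label{thm:lower}
Let $2\le\kappa\le K/3$, $0<\sigma\le1/(192\rho^2)$, $0<\sigma'\le\sigma/6$, $\varepsilon>0$ and $B\ge1$. Suppose that, for some $T\ge1$, a $\rho$-affine method satisfies $e_T\le\varepsilon$ on $\cP(\sigma)$ and $e_T\le B$ on $\cP(\sigma')$. Then
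\begin{equation}\label{eq:lower}
\log\frac1\varepsilon\le144\,T\Big(\sqrt{\frac\sigma K}+\sqrt{\frac{\sigma'}\kappa}\Big)+12\log(BK).
\end{equation}
The two error bounds are needed only for test problems with $n\le4(T+2)^2K^2/\sqrt\sigma$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Call a method \emph{safe} if, for every $\sigma'>0$, there is a constant $c(\sigma')$ such that $e_T\le(2nT)^{c(\sigma')}$ on $\cP(\sigma')$ for all $T\ge1$. A safe method need not even converge.

\begin{corollary}\label{cor:rate}
Let $2\le\kappa\le K/3$ and $0<\sigma\le1/(192\rho^2)$. Suppose a safe $\rho$-affine method satisfies $e_T\le(2nT)^ce^{-\nu T}$ on $\cP(\sigma)$ for some constant $c$ and all $T\ge1$. Then
\[
\nu\le144\sqrt{\mu\sigma/M}.
\]
\end{corollary}
\begin{proof}
On the instances used in Theorem~\ref{thm:lower}, we may take $\log B=O(\log T)$ and $\log(1/\varepsilon)=\nu T-O(\log T)$. Divide~\eqref{eq:lower} by $T$, let $T\to\infty$, and then let $\sigma'\to0$.
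\end{proof}

This is the optimal rate for problems in which \emph{all} agents may be stiff~\cite{scaman}. The corollary applies already for $L=2\mu$, when the stiff agents of a test problem form a fraction $O(\mu/M)$ of the network.

\begin{proposition}\label{prop:tight}
For $0<\sigma'\le\sigma<1$ and $0<\varepsilon\le1$, there is a $1$-affine method with $e_T\le\varepsilon$ on $\cP(\sigma)$ and $e_T\le4K$ on $\cP(\sigma')$, where
\[
T=O\Big(\min\big\{\sqrt{K/\sigma},\ \sqrt{\kappa/\sigma'}\log(2K)\big\}\log(2K/\varepsilon)\Big).
\]
\end{proposition}
The method, given in Appendix~\ref{app:acc}, may use gradients of the conjugates $f_i^*$. For $B=4K$ and $\varepsilon\le(2K)^{-48}$, it shows that Theorem~\ref{thm:lower} is tight up to a factor $O(\log K)$.

\begin{remark}
Revealing the local constants of distant agents does not help. In the proof, $N=\lfloor K\rfloor$. Append $N$ coordinates with no linear term, and give the agents of petal $(l,c)$ curvature $M$ in the $c$th of them and $\mu$ in the others. Every $f_i$ then has constants exactly $\mu$ and $M$, while $\bar f$ has curvature at most $2\mu$ in the new coordinates. For methods that are affine on these problems, the proof applies unchanged to the original coordinate.
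\end{remark}

\subsection{Convergence with Adaptive Stepsizes}
The next lemma shows that one correct guess $m$ is enough for EnGT.

\begin{lemma}\label{lem:env}
Let $a_m$ and $\eta_m$ be nonincreasing and $A_m$ nondecreasing. Suppose a power of two $m$ satisfies, with $\theta=\mu a_m$,
\begin{gather}
a_m\le1/L,\qquad A_m\ge2R,\qquad4m\eta_m\le\theta,\label{eq:c1}\\
e^{-\sigma m/4}\le\frac{\sigma^2}{500K},\qquad
\frac{A_{m/2}}{A_m}\le\min\Big\{\frac{\sigma^2}{500K},\frac\theta{8m}\Big\}.\label{eq:c2}
\end{gather}
Then, on $\cP(\sigma)$, Algorithm~\ref{alg:engt} satisfies $\|\bx^k-\one x^*\|\le(4/\sigma)A_me^{-\eta_mk}$ for all $k\ge0$.
\end{lemma}

\begin{theorem}\label{thm:gt}
Let $0<\sigma\le1$ and $m_\sigma=(4/\sigma)\log(500K/\sigma^2)$. On $\cP(\sigma)$, Algorithm~\ref{alg:engt} satisfies the following for all $k\ge0$.
\begin{enumerate}
\item[(a)] With rule~\eqref{eq:rule1}, and $m$ the least power of two with $m\ge m_\sigma$,
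\[
e_k\le\frac8\sigma\,(500Km^2)^{\log_2m}\exp\Big(-\frac{k}{4\kappa m}\Big).
\]
\item[(b)] With the parameter-free rule~\eqref{eq:rule2}, and $m$ the least power of two with $m\ge\max\{m_\sigma,L,4/\mu,\log(2R)\}$,
\[
\|\bx^k-\one x^*\|\le\frac4\sigma\exp\Big(m-\frac k{m^3}\Big).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:gt} proves both statements. We turn to the accelerated variant.

\begin{lemma}\label{lem:mc}
Under Assumptions~\ref{as:f}--\ref{as:R}, let $P$ be symmetric with $P\one=\one$ and $\|P-J\|_2\le1/(48K)$. Then~\eqref{eq:mc} satisfies $\|\bz^s-\one x^*\|\le4\sqrt\kappa R\,\zeta^s$ for all $s\ge0$.
\end{lemma}

\begin{theorem}\label{thm:acc}
Algorithm~\ref{alg:acc} uses only $\mu,L,M,R,T$ and takes at most $T$ rounds, each with one $p$-dimensional broadcast per agent. There is an absolute constant $C$ such that, for all $\sigma,\varepsilon\in(0,1]$, its output satisfies $e_T\le\varepsilon$ on $\cP(\sigma)$ whenever
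\[
T\ge C\sqrt{\frac\kappa\sigma}\;j_\sigma^2\,\log(2K)\,\log\frac{5j_\sigma\sqrt\kappa}\varepsilon,
\qquad j_\sigma=\max\{1,\lceil\log_4(1/\sigma)\rceil\}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:acc}. Theorems~\ref{thm:gt} and~\ref{thm:acc} use strong convexity only for $\bar f$. The $f_i$ need only have $M$-Lipschitz gradients.

\begin{table}[ht]
\centering
\caption{Communication rounds per unit of $\log(1/\varepsilon)$ as $\varepsilon\to0$, in the parameter range of Corollary~\ref{cor:rate}.}\label{tab}
\begin{tabular}{lccl}
\toprule
Method & Uses the gap & Affine & Rounds\\
\midrule
NIDS~\cite{nids} & no & yes & $O(K+1/\sigma)$\\
Mudag~\cite{mudag} & yes & yes & $O(\sqrt{\kappa/\sigma}\log K)$\\
ADOLF~\cite{adolf} & no & no & $O(K/\sigma)$\\
\midrule
Any safe affine method & may guess it & yes & $\Omega(\sqrt{K/\sigma})$\\
EnGT with~\eqref{eq:rule1} & no & no & $O((\kappa/\sigma)\log(K/\sigma))$\\
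Acc-EnGT & no & no & $O(\sqrt{\kappa/\sigma}\log K\log^2(1/\sigma))$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Table~\ref{tab} compares the bounds. Fix $\mu,L,R,\sigma$ as in Corollary~\ref{cor:rate} and let $M$ grow. The time constant of every safe affine method is $\Omega(\sqrt M)$. That of EnGT, which is also safe, is $O(\log M)$ with~\eqref{eq:rule1} and $O(\log^3M)$ with~\eqref{eq:rule2}. There is no such separation in centralized first-order optimization with known $\mu$ and $L$, since Nesterov's fixed coefficients are already optimal up to a constant~\cite{nesterov}.
\end{remark}

\begin{remark}
The separation also appears in finite time. Fix $\rho$, $\kappa=2$ and $\sigma=1/(192\rho^2)$, and let $K$ grow. Ask for $e_T\le e^{-\sqrt K}$ on $\cP(\sigma)$ and $e_T\le1/2$ on $\cP(1/K)$. Acc-EnGT meets both requirements in $O(\sqrt K\log^4K)$ rounds, whereas~\eqref{eq:lower} forces $T=\Omega(K)$ for every $\rho$-affine method.
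\end{remark}

\section{Conclusion}
For smooth strongly convex problems on unknown undirected networks, and in the parameter range of Theorem~\ref{thm:lower}, safe affine methods cannot benefit in the worst case from the smoothness of the average objective. This remains true however their coefficients depend on nearby curvature. A local stepsize that reacts to the norm of the tracker reduces the dependence on the stiffest agent from polynomial to polylogarithmic. Our rules were designed for this separation, and we make no claim about their practical speed. In particular, rule~\eqref{eq:rule2} is not scale invariant, and its bound is far from optimal in $\mu$, $L$ and $\sigma$. Our results do not decide whether the tracker-based secant updates of~\cite{adgt} also escape the lower bound.

\appendix
\section{Proofs of Lemmas~\ref{lem:gap}--\ref{lem:poly}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
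All diagonal weights are at least $1/2$, so $W\succeq0$. It therefore suffices to bound the second smallest eigenvalue of $I-W$. For a vector $v$, let $\bar v_g$ be its mean over the hub of sheet $g$. Then
\[
E\triangleq4v^\top(I-W)v=\sum_{\text{path links }ij}(v_i-v_j)^2+\sum_g\ \sum_{i\in\text{hub }g}(v_i-\bar v_g)^2 .
\]
After rewiring, the path of petal $(l,c)$ that starts in hub $g$ ends in hub $g'=g+\xi_lc$. List the values of $v$ along it, preceded by $\bar v_g$ and followed by $\bar v_{g'}$. This list has $3\ell+1\le4\ell$ increments, and $E$ is the sum of the squared increments of all the lists. Let $g(i)$ be the starting hub of the path through $i$. Cauchy--Schwarz gives
\begin{equation}\label{eq:within}
\sum_i(v_i-\bar v_{g(i)})^2\le3\ell\cdot4\ell\,E=12\ell^2E .
\end{equation}
The same argument with a single sheet proves the claim for the base network.

For each $l$ with $\xi_l=1$, every ordered pair $(g,g')$ is joined by exactly one path with first index $l$. Let $\hat v$ be the mean of the $\bar v_g$. Cauchy--Schwarz along these paths gives
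\[
2N\,\#\xi\sum_g(\bar v_g-\hat v)^2=\#\xi\sum_{g,g'}(\bar v_g-\bar v_{g'})^2\le4\ell E .
\]
Each value of $g(i)$ is taken $3\ell qN$ times, so $\sum_i(\bar v_{g(i)}-\hat v)^2\le6\ell^2E/t$. Together with~\eqref{eq:within}, this yields $\sum_i(v_i-\hat v)^2\le36\ell^2E/t$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
The \emph{zone} of a petal is the set of base vertices within distance $\rho$ of its core. Distinct zones are at distance $2(\ell-\rho)+1>\ell$. Hence a base walk of length at most $T$ meets at most $d$ zones.

The bits change only objectives in cores and links with both ends in cores. Also, the projection to the base network does not increase distances. So an agent that projects outside all zones has a view independent of $(b,\xi)$. An agent that projects into the zone of $(l,c)$ has a view depending only on $b_{(l,c)}$ and $\xi_l$.

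Fix $i$ in sheet $0$ and substitute the affine maps into one another, backwards in time. This writes $x_i^T$ as a finite sum. Its terms are indexed by a walk of length at most $T$ starting at $i$ and a decreasing sequence of rounds. Each term is a product of linear parts of maps used along the walk, times a constant term at its last vertex.

For every $\xi$, walks from $i$ correspond bijectively to base walks from $i$ through their link numbers. The index set of the sum is therefore independent of $(b,\xi)$. For a fixed base walk, both the agents on the lifted walk and their views are determined by the bits of the zones that the base walk meets. The corresponding term depends only on those bits. Averaging over $i$ completes the proof.
\end{proof}

We will use the following consequence of convexity:
\begin{equation}\label{eq:elem}
\log\frac{1+u}{1-u}\le3u\qquad(0\le u\le1/\sqrt2).
\end{equation}

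\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We may assume $\varepsilon_1<1$. Let $w_0=K_1^{-1/2}$ and define
\[
h(w)=\frac{1-K_1w^2}{1-w^2},\qquad G(w)=H(h(w))\Big(\frac{1-w}{1+w}\Big)^D .
\]
The pole at $w=1$ cancels, so $G$ is bounded and analytic on the closed right half-plane. Since $h(w_0)=0$, inequality~\eqref{eq:elem} gives $\log|G(w_0)|\ge-3Dw_0$.

For real $y$, we have $|G(iy)|=|H(h(iy))|$ and $h(iy)=(1+K_1y^2)/(1+y^2)\in[1,K_1]$. Moreover, $h(iy)\le\kappa$ when $|y|\le w_0\sqrt{\kappa-1}$. Under the Poisson density $w_0/(\pi(w_0^2+y^2))$, this interval has mass $\omega=\frac2\pi\arctan\sqrt{\kappa-1}\ge\frac12$. Its complement has mass $\frac2\pi\arcsin\kappa^{-1/2}\le\kappa^{-1/2}$. The Poisson inequality for the subharmonic function $\log|G|$ now gives
\[
-3Dw_0\le\omega\log\varepsilon_1+(1-\omega)\log A\le\tfrac12\log\varepsilon_1+\kappa^{-1/2}\log A .\qedhere
\]
\end{proof}

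\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use three classical facts; see~\cite{mp,ns,rivlin}.
\begin{enumerate}
\item[(F1)] Suppose a function on $\{0,1\}^q$ is a sum of functions of at most $d$ bits each. Then its mean over the vectors with $j$ ones is a polynomial in $j$ of degree at most $d$. Indeed, a product of $k$ distinct bits has mean $\binom jk/\binom qk$.
\item[(F2)] Let $I$ be a compact interval of length at least $1/2$, and let every point of $I$ be within $1/(8D^2)$ of a finite set $S\subset I$. Then $\max_I|Q|\le2\max_S|Q|$ for every polynomial $Q$ of degree at most $D$. This follows from Markov's inequality $\max_I|Q'|\le4D^2\max_I|Q|$.
\item[(F3)] If $Q$ has degree at most $d$ and $0<t_0\le1/2$, then $|Q(0)|\le e^{3d\sqrt{t_0}}\max_{[t_0,1]}|Q|$. This follows from~\eqref{eq:elem} and Chebyshev's extremal factor $C_d\big(\frac{1+t_0}{1-t_0}\big)\le\big(\frac{1+\sqrt{t_0}}{1-\sqrt{t_0}}\big)^d$.
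\end{enumerate}

\begin{proof}
Measure curvatures in units of $\mu$ and estimates in units of $R$, so that $x^*=1/\bar h$. Choose
\[
\ell=\lfloor(48\sigma)^{-1/2}\rfloor,\quad d=\lfloor T/\ell\rfloor+1,\quad q=8(d+1)^2,\quad N=\lfloor K\rfloor,\quad t_0=144\ell^2\sigma' .
\]
Then $\ell\ge2\rho$ and $t_0\le3\sigma'/\sigma\le1/2$. The networks $W_\xi$ have $3\ell qN^2\le4(T+2)^2K^2/\sqrt\sigma$ agents.

\emph{Step 1: a bound on the base network for every $b$.}
On $W_\xi$, we have $\bar h\le1+(K-1)/(3N)\le2\le\kappa$ for every $b$. If $\#\xi/q\ge t_0$, Lemma~\ref{lem:gap} places this instance in $\cP(\sigma')$. Sheet $0$ contains a fraction $1/N$ of the agents, so
\[
|\Phi(b,\xi)|\le1+\sqrt N\,B\le2\sqrt K\,B .
\]
Fix $b$. By Lemma~\ref{lem:degree} and (F1), the mean of $\Phi(b,\xi)$ over $\#\xi=tq$ is a polynomial in $t$ of degree at most $d$. It is bounded by $2\sqrt KB$ at the multiples of $1/q$ in $[t_0,1]$, and it equals $\Phi(b,0)$ at $t=0$. By (F2) and (F3),
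\begin{equation}\label{eq:allb}
|\Phi(b,0)|\le4\sqrt K\,B\,e^{3d\sqrt{t_0}}\qquad\text{for all }b\in\{0,1\}^r .
\end{equation}

\emph{Step 2: reduction to one variable.}
On the base network, a pattern with $\#b=j$ has mean curvature $\bar h_j=1+(K-1)j/(3r)$. These numbers form a grid on $[1,K_1]$, where $K_1=(K+2)/3\ge\kappa$, with spacing at most $1/q$. By Lemma~\ref{lem:degree} and (F1), there is a polynomial $Q$ of degree at most $d$ such that $Q(\bar h_j)$ is the mean of $\Phi(b,0)$ over $\#b=j$.

Put $H(h)=1-hQ(h)$, so that $H(0)=1$ and $\deg H\le d+1$. By~\eqref{eq:allb}, (F2) and $K\ge6$,
\[
\max_{[1,K_1]}|H|\le1+8K^{3/2}Be^{3d\sqrt{t_0}}\le K^3Be^{3d\sqrt{t_0}} .
\]
If $\bar h_j\le\kappa$, the base instances with $\#b=j$ belong to $\cP(\sigma)$ by Lemma~\ref{lem:gap}. Hence $|Q(\bar h_j)-1/\bar h_j|\le\varepsilon$ and $|H(\bar h_j)|\le\kappa\varepsilon$. By (F2), $\max_{[1,\kappa]}|H|\le2\kappa\varepsilon$.

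\emph{Step 3: conclusion.}
Lemma~\ref{lem:poly} gives
\[
\log\frac1\varepsilon\le\frac{6(d+1)}{\sqrt{K_1}}+\frac{6d\sqrt{t_0}}{\sqrt\kappa}+\sqrt2\log(K^3B)+\log(2\kappa).
\]
We have $d\le T/\ell+1$, $1/\ell\le2\sqrt{48\sigma}$ and $K_1\ge K/3\ge2$. So the first term is at most $144T\sqrt{\sigma/K}+8.5$. The second is at most $72T\sqrt{\sigma'/\kappa}+3$. The last two sum to at most $5.25\log(BK)$. Since $11.5\le6.5\log K$, we obtain~\eqref{eq:lower}.
\end{proof}

\section{Proofs of Lemma~\ref{lem:env} and Theorem~\ref{thm:gt}}\label{app:gt}
Let $\Pi_\tau$ be the projection onto the ball of radius $\tau$ about the origin. Both $\Pi_\tau$ and $I-\Pi_\tau$ are nonexpansive.

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Write $\lambda=1-\sigma$, $\delta=A_{m/2}/A_m$ and $\tau_k=A_me^{-\eta_mk}$. Condition~\eqref{eq:c2} implies $m>24/\sigma$. Since $\theta\le1$, condition~\eqref{eq:c1} then gives $\eta_m\le\sigma/4$. Thus
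\begin{equation}\label{eq:tau}
\tau_{k-j}\le e^{\sigma j/4}\tau_k\quad(0\le j\le k),\qquad\tau_{k+m}\ge(1-\theta/4)\tau_k .
\end{equation}
Let $u_i^k=\alpha_i^ky_i^k$ and $U_k=\|\bu^k\|$. If $m\nmid k$, then $m(k)\le m/2$, and monotonicity of the sequences gives $U_k\le\delta\tau_k$. If $m\mid k$, then $u_i^k=\Pi_\tau(ay_i^k)$ for some $\tau\ge\tau_k$ and $0\le a\le a_m$ common to all agents. Here $a=a_m$ if $k/m$ is odd, and $a=0$ if $k=0$.

\emph{Tracking error.}
We have $\|\bx^{k+1}-\bx^k\|\le2\|\bx_\perp^k\|+U_k$, and hence
\[
\|\bx_\perp^{k+1}\|\le\lambda(\|\bx_\perp^k\|+U_k),\qquad
\|\by_\perp^{k+1}\|\le\lambda\|\by_\perp^k\|+M(2\|\bx_\perp^k\|+U_k).
\]
Iterating from $\bx^0=0$ and $\|\by^0\|\le MR$ yields
\begin{equation}\label{eq:unroll}
\|\bx_\perp^k\|\le\sum_{j=1}^k\lambda^jU_{k-j},\qquad
\|\by_\perp^k\|\le\lambda^kMR+M\sum_{j=1}^k(2j-1)\lambda^{j-1}U_{k-j}.
\end{equation}
Let $\Delta_k=\|\by^k-\one\nabla\bar f(\bar x^k)\|$. The identity $\bar y^k=\frac1n\sum_i\nabla f_i(x_i^k)$ gives $\Delta_k\le\|\by_\perp^k\|+M\|\bx_\perp^k\|$. Since $2j\lambda^{j-1}\le(4/\sigma)e^{-\sigma j/2}$,
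\begin{equation}\label{eq:Delta}
\Delta_k\le\lambda^kMR+\frac{4M}\sigma\sum_{j=1}^ke^{-\sigma j/2}U_{k-j}.
\end{equation}

\emph{Induction.}
Let $D_k=|\bar x^k-x^*|$. For $k=sm$, we claim that $U_j\le2\tau_j$ for all $j<k$, and that
\[
D_k\le\tau_k\quad(s\text{ odd}),\qquad D_k\le(1-\theta/2)\tau_k\quad(s\text{ even}).
\]
The case $s=0$ follows from $A_m\ge2R$. Assume the claim for $s$. If $s\ge1$, use $U_{k-j}\le\delta\tau_{k-j}$ for $j<m$ and $U_{k-j}\le2\tau_{k-j}$ for $j\ge m$ in~\eqref{eq:Delta}. Note that $\sum_{j\ge1}e^{-\sigma j/4}\le4/\sigma$ and $\sum_{j\ge m}e^{-\sigma j/4}\le5e^{-\sigma m/4}/\sigma$. By~\eqref{eq:tau} and~\eqref{eq:c2},
\[
\Delta_k\le M\tau_k\Big(e^{-\sigma m/4}+\frac{16\delta}{\sigma^2}+\frac{40e^{-\sigma m/4}}{\sigma^2}\Big)\le\frac{57}{500}\mu\tau_k\le\frac{\mu\tau_k}8 .
\]
Since $a|\nabla\bar f(\bar x^k)|\le D_k\le\tau_k$, the projection $\Pi_\tau$ fixes $a\nabla\bar f(\bar x^k)$. Therefore
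\[
\|\bu^k-a\one\nabla\bar f(\bar x^k)\|\le a\Delta_k\le\theta\tau_k/8 .
\]
This also holds for $s=0$, where $a=0$. In particular $U_k\le2\tau_k$, and the next $m-1$ steps satisfy $U_j\le\delta\tau_j$.

A gradient step on $\bar f$ with stepsize $a\le1/L$ contracts distances by $1-\mu a$. Since $\bar x^{j+1}=\bar x^j-\bar u^j$, we obtain, for $1\le j\le m$,
\[
D_{k+j}\le(1-\mu a)D_k+\theta\tau_k/8+m\delta\tau_k\le(1-\mu a)D_k+\theta\tau_k/4 .
\]
For even $s$, the right side is at most $(1-\theta/4)\tau_k\le\tau_{k+m}$. For odd $s$, it is at most $(1-3\theta/4)\tau_k\le(1-\theta/2)\tau_{k+m}$. This completes the induction, and also shows that $D_k\le\tau_k$ for every $k$.

Finally,~\eqref{eq:tau} and~\eqref{eq:unroll} give $\|\bx_\perp^k\|\le2\tau_k\sum_{j\ge1}e^{-3\sigma j/4}\le8\tau_k/(3\sigma)$. Adding $D_k\le\tau_k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gt}]
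Both rules have the required monotonicity, and~\eqref{eq:c1} holds for the stated $m$. The first part of~\eqref{eq:c2} is $m\ge m_\sigma$. For rule~\eqref{eq:rule1}, we have $\theta=1/\kappa$ and $A_{m/2}/A_m\le1/(500Km^2)$. This gives the second part, because $m\ge1/\sigma$ and $K\ge\kappa$. For rule~\eqref{eq:rule2}, we have $A_{m/2}/A_m=e^{-m/2}\le e^{-\sigma m/4}$. Moreover, $m>24$ and $m\ge4/\mu$ give $e^{-m/2}\le1/(2m^3)\le\theta/(8m)$. In both cases Lemma~\ref{lem:env} applies.
\end{proof}

\section{Proofs of Lemma~\ref{lem:mc}, Theorem~\ref{thm:acc} and Proposition~\ref{prop:tight}}\label{app:acc}
For $x,z\in\mathbb R^p$, define
\[
v=z+\sqrt\kappa(z-x),\qquad V(x,z)^2=\frac2\mu\big(\bar f(x)-\bar f(x^*)\big)+|v-x^*|^2 .
\]
We use the standard estimate for Nesterov's method~\cite{nesterov,bg}. For an $L$-smooth, $\mu$-strongly convex $\bar f$, the step $x^+=z-\nabla\bar f(z)/L$, $z^+=x^+ +\beta(x^+-x)$ satisfies
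\begin{equation}\label{eq:nest}
V(x^+,z^+)^2\le(1-\kappa^{-1/2})V(x,z)^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mc}]
The point $z$ is a convex combination of $x$ and $v$, so $|z-x^*|\le V(x,z)$. The function $(\frac2\mu(\bar f-\bar f(x^*)))^{1/2}$ is $\sqrt\kappa$-Lipschitz, because $|\nabla\bar f|^2\le2L(\bar f-\bar f(x^*))$. Also, $v^+=x+\sqrt\kappa(x^+-x)$. Consequently, an error of norm $\epsilon$ in the gradient changes $V(x^+,z^+)$ by at most $\sqrt{2\kappa}\,\epsilon/L$.

Put $\delta=1/(48K)$ and $E_s=2\sqrt\kappa R\zeta^s$, so that $E_s\le\frac43E_{s+1}$. We show by induction that
\[
V(\bar x^s,\bar z^s)\le E_s,\quad\|\bx_\perp^s\|\le2\delta E_s,\quad\|\bz_\perp^s\|\le8\delta E_s,\quad\|\by_\perp^s\|\le LE_s .
\]
The first and third bounds imply $\|\bz^s-\one x^*\|\le2E_s$, which is the assertion. For $s=0$, we have $V\le\sqrt{\kappa+1}\,R$ and $\|\by^0_\perp\|\le\delta MR$.

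Assume the bounds for $s$. The means perform a Nesterov step with gradient $\bar y^s=\frac1n\sum_i\nabla f_i(z_i^s)$, whose error is at most $M\|\bz_\perp^s\|\le\mu E_s/6$. Hence
\begin{align*}
V(\bar x^{s+1},\bar z^{s+1})&\le\Big(1-\frac1{2\sqrt\kappa}+\frac{\sqrt2}{6\sqrt\kappa}\Big)E_s\le E_{s+1},\\
\|\bx_\perp^{s+1}\|&\le\delta(8\delta+1)E_s\le2\delta E_{s+1},\\
\|\bz_\perp^{s+1}\|&\le4\delta E_{s+1}+2\delta E_s\le8\delta E_{s+1}.
\end{align*}
It follows that $\|\bz^{s+1}-\bz^s\|\le4E_s$, and so $\|\by_\perp^{s+1}\|\le\delta(L+4M)E_s\le LE_{s+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Stage $j$ uses $3S_j+1\le4S_j$ multiplications by $P_j$, hence at most $T/(j(j+1))$ rounds. The total is at most $T$. The radii $R_j$ are nondecreasing in $j$, and $\|\bw^{j_{\max}+1}-\one x^*\|\le R\le R_{j_{\max}+1}$. Line~4 applies the map
\[
\Psi(w,z)=w+\Pi_{R_{j+1}}(z-w)=z-(I-\Pi_{R_{j+1}})(z-w),
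\]
which is nonexpansive in each argument.

Let $j_\sigma\le j\le j_{\max}$, and suppose $\|\bw^{j+1}-\one x^*\|\le R_{j+1}$. Then $\Psi(\bar w^{j+1},x^*)=x^*$. By~\eqref{eq:cheb}, $\|P_j-J\|_2\le1/(48K)$. Lemma~\ref{lem:mc}, together with $S_j\ge1$ and $\zeta\ge3/4$, gives
\[
\|\bw^j-\one x^*\|\le\|\tilde\bw-\one\bar w^{j+1}\|+\|\bz-\one x^*\|
\le48^{-S_j}\,5\sqrt\kappa R+4\sqrt\kappa R\zeta^{S_j}\le R_j .
\]
Thus the error is at most $R_{j_\sigma}$ when the stages $j\ge j_\sigma$ are complete. This is also true if there are no such stages, since then $R_{j_\sigma}=5\sqrt\kappa R$.

In a stage $j<j_\sigma$, multiplication by $P_j$ does not increase the error, and line~4 adds at most $R_{j+1}\le R_{j_\sigma}$. Therefore
\[
e_T\le j_\sigma R_{j_\sigma}/R\le5j_\sigma\sqrt\kappa\exp\big(-S_{j_\sigma}/(4\sqrt\kappa)\big).
\]
The theorem follows from the definition of $S_j$ and $2^{j_\sigma}\le2/\sqrt\sigma$.
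\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
For the second term of the minimum, run~\eqref{eq:mc} with $P=P(\sigma',\lceil\log(96K)/\sqrt{\sigma'}\rceil)$ and apply Lemma~\ref{lem:mc}.

For the first term we use the accelerated dual method of~\cite{scaman}, tuned for gap $\sigma$. Let $G=(I-P(\sigma,\lceil2/\sqrt\sigma\rceil))/2$. On every network, $0\preceq G\preceq I$ and the range of $G$ is $\one^\perp$. If $\gap(W)\ge\sigma$, then $G\succeq\frac14(I-J)$ by~\eqref{eq:cheb}.

Use the inner product associated with $\|\cdot\|$. Let $F^*$ be the conjugate of $F(\bx)=\frac1n\sum_if_i(x_i)$, and put $\varphi(\bw)=F^*(G^{1/2}\bw)$ on matrices with mean row zero. This function is convex and $(1/\mu)$-smooth. On $\cP(\sigma)$ it is also $1/(4M)$-strongly convex.

The matrix $\bu^*=\nabla f(\one x^*)$ has mean row zero and satisfies $\|\bu^*\|\le2MR$ and $\nabla F^*(\bu^*)=\one x^*$. Hence $\min\varphi=F^*(\bu^*)$. For $\bu=G^{1/2}\bw$, smoothness and convexity of $F^*$ give
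\begin{equation}\label{eq:dual}
\frac\mu2\|\nabla F^*(\bu)-\one x^*\|^2\le\varphi(\bw)-\min\varphi\le\frac1{2\mu}\|\bu-\bu^*\|^2 .
\end{equation}
Run Nesterov's method on $\varphi$ from $\bw^{-1}=\bw^0=0$, with stepsize $\mu$ and the momentum $\beta'\in[0,1)$ for condition number $4K$. Output $\nabla F^*(\bu^s)$. In the variable $\bu$, an iteration needs one multiplication by $G$ and local evaluations of $\nabla f_i^*$, so the method is $1$-affine.

On every network, the gradient-step inequality for smooth convex functions gives
\[
\varphi(\bw^{s+1})+\frac1{2\mu}\|\bw^{s+1}-\bw^s\|^2\le\varphi(\bw^s)+\frac{(\beta')^2}{2\mu}\|\bw^s-\bw^{s-1}\|^2 .
\]
So $\varphi(\bw^s)\le\varphi(0)$, and~\eqref{eq:dual} yields $e_T\le2K$. On $\cP(\sigma)$, estimate~\eqref{eq:nest} applied to $\varphi$ and~\eqref{eq:dual} give $e_T^2\le8K^2(1-1/(2\sqrt K))^s$ after $T=s\lceil2/\sqrt\sigma\rceil$ rounds. This proves the first bound.
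\end{proof}

\end{document}
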